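# A SHARP ERROR FLOOR FOR INEXACT PROXIMAL POINT METHODS WITH CONTINUOUS UPDATE RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The relaxed Halpern proximal point method keeps its $\mathcal O(1/N)$ residual rate under resolvent errors $\|e_j\|\le cj^{-p}$ only if $p\ge3/2$. We determine how far a change of method can weaken this requirement, among all deterministic methods whose iterates depend continuously on the computed resolvent values. Suppose that the Hilbert space is infinite-dimensional, a solution lies within distance $D$, and the errors are bounded by $\delta\le D/2$. Then every such method has worst-case residual at least $\delta\sqrt{\frac12\log(D/\delta)}$, however many evaluations it makes. A dual Halpern iteration attains this floor up to $\mathcal O(\delta)$. Under polynomial tolerances and with known horizon $N$, the minimax residual in this class is $(c\sqrt{p/2}+o(1))N^{-p}\sqrt{\log N}$ for $0<p\le1$ and $(D+o(1))/N$ for $p>1$. Thus a factor $\sqrt{\log N}$ is unavoidable at the critical exponent $p=1$. For a uniform tolerance and reflected resolvents with range in a given ball, we identify an exactly optimal continuous method for every $N$. The lower bound is topological, and we show that it fails without continuity.

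## 1 INTRODUCTION

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$. We study the inclusion

$$0\in A(w).\tag{1}$$

Proximal point methods (Rockafellar, 1976) access $A$ through its resolvent $J_A=(I+A)^{-1}$, and their progress is measured by the residual $R=I-J_A$. Suppose that a solution lies within distance $D$ of the initial point $w^0$. With $N$ exact evaluations, Halpern acceleration gives $\|R(w^N)\|\le D/(N+1)$ (Kim, 2021; Lieder, 2021), and no deterministic method does better (Park & Ryu, 2022).

When the resolvent is computed by an inner solver, the method receives instead

$$\widetilde w^{k+1}=J_A(w^k)+e_{k+1},\qquad \|e_{k+1}\|\le\delta_{k+1}.\tag{2}$$

For $\delta_j=cj^{-p}$, Anonymous (2026) found the sharp rates of the Halpern method with relaxation parameter $\rho$. The rate $\mathcal O(1/N)$ survives exactly when $p\ge3/2$ if $0<\rho<2$, and exactly when $p>2$ if $\rho=2$; see also Yang et al. (2026). The main step of Anonymous (2026) is to remove a factor $\sqrt{\log N}$ from earlier bounds at the critical exponent $3/2$.

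The lower bounds in these works concern one iteration, and other iterations tolerate larger errors. The dual Halpern iteration of Yoon et al. (2024) is more stable under stochastic errors (Yoon & Loizou, 2026). For deterministic errors, Lee (2026) proved a bound for it in normed spaces in which $\|e_j\|$ has weight of order $1/(N-j+2)$. A uniform tolerance $\delta$ then contributes $\mathcal O(\delta\log N)$, and every $p>1$ suffices. This is the best error dependence we know of in the literature. It leaves open whether the logarithm at $p=1$ can be removed, like the one at $p=3/2$.

We show that, for methods with continuous update rules, the logarithm can be reduced to its square root and no further. In infinite dimension and for $0<\delta\le D/2$, their minimax residual is

$$\Theta\Big(\frac DN+\delta\sqrt{\log(D/\delta)}\Big).$$

As $N\to\infty$, it tends to $\delta\sqrt{\frac12\log(D/\delta)}+\mathcal O(\delta)$. The class contains every method with prescribed coefficients, whatever its anchors, momentum or scheduled restarts. It also contains adaptive methods whose coefficients are continuous functions of the observations. Table 1 compares the bounds.

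**Table 1:** Effect of deterministic resolvent errors after $N$ evaluations.

| Reference | Method | Error term for $\delta_j=\delta$ | Exponents giving $\mathcal O(1/N)$ | Lower bound covers |
|---|---|---|---|---|
| Anonymous (2026) | Halpern, $\rho=2$ | $\mathcal O(\delta N)$ | $p>2$ | this iteration |
| Anonymous (2026) | Halpern, $\rho<2$ | $\mathcal O(\delta\sqrt N)$ | $p\ge3/2$ | this iteration |
| Lee (2026) | dual Halpern | $\mathcal O(\delta\log N)$ | $p>1$ | |
| This paper | dual Halpern, tuned | $\Theta(\delta\sqrt{\log(D/\delta)})$ | $p>1$ | all continuous methods |

Entries for earlier work are obtained by substituting the tolerances into the cited bounds.

The lower bound is our main contribution. We first construct a nonlinear operator that is hard for any output announced in advance. A fixed-point theorem then makes the announced output equal to the actual one. The resulting logarithm differs from those in the stochastic lower bounds of Foster et al. (2019) and Lee & Kim (2026), which concern the number of samples: here further evaluations do not help. Restricting a minimax problem to continuous procedures is classical in approximation theory (DeVore et al., 1989). The restriction is needed here, since a discontinuous method reaches residual $8\delta$ (Proposition 4.5).

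Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds, Section 5 applies them to tolerance schedules, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $B_D$ for the closed ball of radius $D$ about the origin, $\Pi_C$ for the projection onto $C$, and $(a)_+=\max\{a,0\}$. Logarithms are natural.

## 2 PRELIMINARIES

**Assumption 1.** *The operator $A$ is maximally monotone and has a zero $w^*$ with $\|w^0-w^*\|\le D$.*

Let $T:=2J_A-I$, so that $R=(I-T)/2$. The correspondence $A\mapsto T$ is a bijection between maximally monotone operators and nonexpansive maps of $\mathcal H$. The zeros of $A$ are the fixed points of $T$, and $R$ is nonexpansive (Bauschke & Combettes, 2017). Receiving (2) is equivalent to receiving

$$y^k:=2\widetilde w^{k+1}-w^k=Tw^k+2e_{k+1}.\tag{3}$$

**Definition 2.1.** An *$N$-step method* consists of maps $\mathcal M_k:\mathcal H^k\to\mathcal H$ for $1\le k\le N$. It sets $w^k=\mathcal M_k(y^0,\dots,y^{k-1})$ and outputs $w^N$. The maps may depend on $w^0$, $N$, $D$ and the tolerances. The method is *continuous* if every $\mathcal M_k$ is norm-continuous.

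No span condition, memory bound or modulus of continuity is imposed. Define the minimax residual

$$W_N:=\inf_{\mathcal M\text{ continuous}}\ \sup_{A,\ \{e_j\}}\|R(w^N)\|,$$

where $A$ satisfies Assumption 1 and the errors satisfy (2). Let $W_N^{\rm ball}\le W_N$ be the same quantity when $A$ must also satisfy

$$\|Tw-w^0\|\le D\qquad\text{for all }w\in\mathcal H.\tag{4}$$

Condition (4) holds for any nonexpansive self-map of the ball $w^0+B_D$, extended to $\mathcal H$ by projection. **Both minimax quantities refer to an infinite-dimensional $\mathcal H$.** The upper bounds hold in every Hilbert space.

We use two classical theorems.

- A nonexpansive map from a subset of a Euclidean space $V$ into $V$ has a nonexpansive extension to $V$ (Kirszbraun, 1934).
- Let $K$ be a nonempty compact convex subset of a Euclidean space. If $\Gamma:K\rightrightarrows K$ has closed graph and nonempty convex values, then $v\in\Gamma(v)$ for some $v\in K$ (Kakutani, 1941).

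We also need the lower bound for exact evaluations.

**Proposition 2.2** (Park & Ryu, 2022). *For all tolerances, $W_N\ge D/(N+1)$.*

## 3 RESIDUAL RATE ANALYSIS

Given a schedule $t_0>t_1>\dots>t_N=1$, the inexact dual Halpern iteration is

$$w^{k+1}=w^k+\Big(1-\frac1{t_k}\Big)(y^k-y^{k-1}),\qquad 0\le k<N,\qquad y^{-1}:=w^0.\tag{5}$$

Following Yoon et al. (2024), we compare every iterate with the last one. Set $s_0:=1/(t_0-1)$ and

$$q_k:=\frac1{t_{k+1}}-\frac1{t_k}\quad(0\le k<N),\qquad s_k:=\frac1{t_k-1}-\frac1{t_{k-1}-1}\quad(1\le k<N).$$

**Lemma 3.1.** *Let $\{w^k\}$ be generated by (5), and put $\alpha_k:=w^N-w^k$. Then*

$$4\|R(w^N)\|^2\le\frac{\|Tw^N-w^0\|^2}{t_0}+\sum_{k=0}^{N-1}\Big(q_k\big(\|\alpha_k\|+2\|e_{k+1}\|\big)^2-s_k\|\alpha_k\|^2\Big).\tag{6}$$

If $t_k$ decreases by one per step, then $s_k=q_k$ for $k\ge1$, and nothing in (6) absorbs the errors. A slower schedule makes $s_k>q_k$, and the errors then enter through their squares.

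**Theorem 3.2.** *Under Assumption 1, run (5) with $t_k=1+\mu(N-k)$ for some $\mu\in(0,1)$. Then*

$$\|R(w^N)\|\le\frac D{1+\mu N}+\Bigg(\frac\mu{1-\mu}\sum_{j=1}^N\frac{\|e_j\|^2}{1+2\mu(N+1-j)}\Bigg)^{1/2}.\tag{7}$$

*In particular, if $\|e_j\|\le\delta$ for all $j$, then*

$$\|R(w^N)\|\le\frac D{1+\mu N}+\delta\sqrt{\frac{\log(1+2\mu N)}{2(1-\mu)}}.\tag{8}$$

**Remark 3.3** (Comparison with existing results). Iteration (5) is not new. The endpoint $\mu=1$ is the method of Yoon et al. (2024), and $\mu=1/2$ gives the coefficients used by Lee (2026). For those coefficients, (8) improves the error term from $\mathcal O(\delta\log N)$ to $\delta\sqrt{\log(N+1)}$ in Hilbert spaces. The optimal constant $1/\sqrt2$ is approached as $\mu\to0$.

## 4 SHARPNESS OF THE RESIDUAL RATES

In this section $\delta_j=\delta>0$ for all $j$, and we translate so that $w^0=0$.

### 4.1 A lower bound for all continuous methods

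Let $u_1,\dots,u_{N+1}$ be orthonormal. Put $V_k:=\operatorname{span}\{u_1,\dots,u_k\}$, with $V_0=\{0\}$, and let $P_k:=\Pi_{V_k}$. We want $T$ to send a query in $V_k$ to within $2\delta$ of $V_{k+1}$. The error can then erase all later coordinates, so each evaluation reveals one new direction. The next lemma gives a condition under which this is compatible with a prescribed value of $T$ at the output.

**Lemma 4.1** (Extension along nested sets). *Let $x_k\in V_k$ for $0\le k\le N$, and let $C_0\subseteq\dots\subseteq C_{N-1}$ be nonempty compact convex subsets of $V_{N+1}$. Suppose that $v_N\in V_{N+1}$ satisfies*

$$\operatorname{dist}(v_N,C_k)\le\operatorname{dist}(x_N,V_k),\qquad0\le k<N.\tag{9}$$

*Then there are $v_k\in C_k$, $0\le k<N$, such that $\|v_i-v_j\|\le\|x_i-x_j\|$ for all $0\le i,j\le N$.*

We now choose the prescribed value as a continuous function of the output. Fix $\varepsilon\in(0,D]$. For $z\in V_N$, define $r_k:=\|z-P_kz\|$ and

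$$b_0:=D,\qquad b_k:=\min\{D,\ r_{k-1}+\varepsilon\}\quad(1\le k\le N),\qquad b_{N+1}:=0.$$

Set

$$\Phi_\varepsilon(z):=\sum_{k=1}^{N+1}\sqrt{b_{k-1}^2-b_k^2}\;u_k,\qquad m_N(\varepsilon):=\min_{z\in V_N}\|\Phi_\varepsilon(z)-z\|.\tag{10}$$

Then $\|\Phi_\varepsilon(z)\|=D$ and $\|\Phi_\varepsilon(z)-P_k\Phi_\varepsilon(z)\|=b_k$. This is a variant of the fixed-point-free map $z\mapsto(\sqrt{1-\|z\|^2},z_1,z_2,\dots)$ of the Hilbert ball, an idea going back to Kakutani (1943). In our variant the norm of each shifted tail is enlarged by $\varepsilon$. This keeps the displacement bounded below as $N$ grows.

**Lemma 4.2** (Displacement estimate). *For every $N\ge1$ and $0<\varepsilon\le D$,*

$$m_N(\varepsilon)^2\ge\varepsilon^2+2\int_\varepsilon^D\big(\sqrt u-\sqrt{u-\varepsilon}\big)^2du\ge\varepsilon^2\Big(1+\frac12\log\frac D\varepsilon\Big).$$

The two lemmas give a hard operator once the queries and the output are known. These depend in turn on the operator. Continuity lets us resolve the circularity by Kakutani's theorem.

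**Theorem 4.3.** *Let $\mathcal H$ be infinite-dimensional and $D\ge2\delta>0$. For every $N\ge1$, the minimax residuals of continuous methods satisfy*

$$W_N\ \ge\ W_N^{\rm ball}\ \ge\ \frac12m_N(2\delta)\ \ge\ \delta\sqrt{1+\frac12\log\frac D{2\delta}}.\tag{11}$$

*For continuous methods with $w^k\in\operatorname{span}\{y^0,\dots,y^{k-1}\}$, the same worst-case lower bound holds in dimension $N+1$.*

### 4.2 Exact optimality for maps into a ball

Under (4), the construction is exact for every horizon.

**Theorem 4.4.** *Let $\mathcal H$ be infinite-dimensional, $D>2\delta>0$ and $N\ge1$. Then*

$$W_N^{\rm ball}=\tfrac12m_N(2\delta).$$

*This value is attained by (5) with*

$$t_k=\frac{z'_{k+1}}{z'_{k+1}-z_{k+1}},\qquad0\le k\le N,$$

*where $z_k$ and $z'_k$ are the coordinates of a suitable minimizer $z$ in (10), with $\varepsilon=2\delta$, and of $\Phi_{2\delta}(z)$.*

On this class, therefore, no continuous adaptive rule improves on prescribed coefficients in the worst case.

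### 4.3 The role of continuity

**Proposition 4.5.** *Let $D\ge2\delta>0$. There is a deterministic method, not required to be continuous, that guarantees $\|R(w^N)\|\le8\delta$ under Assumption 1, with $N$ depending only on $D/\delta$.*

The method searches a growing sequence of subspaces and returns the best point observed. It is very inefficient, and its only purpose is to show that Theorem 4.3 needs the continuity hypothesis. That theorem makes no claim about randomized methods or discontinuous rules, such as selecting the best iterate.

## 5 APPLICATIONS

### 5.1 Uniform tolerances

**Corollary 5.1.** *Let $\delta_j=\delta\in(0,D/2]$. For continuous methods in infinite dimension, with absolute implied constants,*

$$W_N=\Theta\Big(\frac DN+\delta\sqrt{\log\frac D\delta}\Big),\qquad\lim_{N\to\infty}W_N=\delta\sqrt{\frac12\log\frac D\delta}+\mathcal O(\delta).$$

*For fixed $D$ and a tolerance $\delta=\delta(N)$, we have $W_N=\mathcal O(1/N)$ if and only if $\delta=\mathcal O\big(1/(N\sqrt{\log N})\big)$.*

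**Comparison with existing results.** The bounds of Anonymous (2026) for $\rho<2$ give this rate when $\delta=\mathcal O(N^{-3/2})$. The bound of Lee (2026) gives it when $\delta=\mathcal O(1/(N\log N))$. Corollary 5.1 admits a larger tolerance and shows that its order is the largest possible for continuous methods.

### 5.2 Polynomial tolerances

**Corollary 5.2.** *Fix $D,c,p>0$ and let $\delta_j=cj^{-p}$. For continuous methods in infinite dimension, as $N\to\infty$,*

$$W_N=\begin{cases}\big(c\sqrt{p/2}+o(1)\big)\,N^{-p}\sqrt{\log N},&0<p\le1,\\[2pt] \big(D+o(1)\big)\,N^{-1},&p>1.\end{cases}$$

**Comparison with existing results.** At $p=1$, the Halpern method with $\rho<2$ has worst-case rate $\Theta(N^{-1/2})$, and Lee's bound gives $\mathcal O(N^{-1}\log N)$. The optimal order among continuous methods is $N^{-1}\sqrt{\log N}$. For $p>1$, the errors do not affect even the leading constant.

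Unlike the Halpern method, (5) needs its horizon in advance. The orders in Corollary 5.2 can nevertheless be attained without knowing $N$, $D$, $c$ or $p$. For $i=0,1,\dots$, run (5) from $w^0$ with $\mu=1/2$ on evaluations $2^i,\dots,2^{i+1}-1$, and report the output of the last completed run. By (8), its residual after $k\ge2$ evaluations is $\mathcal O(D/k+ck^{-p}\sqrt{\log k})$.

## 6 CONCLUSION

For deterministic methods with continuous update rules in infinite dimension, resolvent errors of size $\delta\le D/2$ impose a residual floor of $\delta\sqrt{\frac12\log(D/\delta)}+\mathcal O(\delta)$. Within this class, the tolerance exponent $3/2$ of the Halpern method can be replaced by any $p>1$, but not by $p=1$. We have not determined $W_N$ exactly for finite $N$ without condition (4), nor the floor in a fixed finite dimension.

## A PROOFS

### A.1 Proof for Section 2

**Proof of Proposition 2.2.** We recall the known argument. Let $w^0=0$ and $a=2D/\sqrt{N+1}$. After $w^k$ is produced, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k,w^0,\dots,w^k$. Define

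$$Tx:=\big(a-\langle x,u_{N+1}\rangle\big)u_1+\sum_{i=1}^N\langle x,u_i\rangle u_{i+1}.$$

For $k<N$, the value $Tw^k$ depends only on $w^k$ and $u_1,\dots,u_{k+1}$, so it can be returned exactly. The map $T$ is nonexpansive, and its fixed point $\frac a2\sum_iu_i$ has norm $D$. Since $\langle Tw^N-w^N,\sum_iu_i\rangle=a$, we obtain $2\|R(w^N)\|\ge a/\sqrt{N+1}=2D/(N+1)$. □

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Put $\beta_k:=Tw^N-y^k$ for $-1\le k<N$. Iteration (5) can be written as

$$t_k\alpha_{k+1}-(t_k-1)\beta_k=t_k\alpha_k-(t_k-1)\beta_{k-1}.$$

Apply to both sides the identity

$$\frac{\|t\alpha-(t-1)\beta\|^2}{t(t-1)}=\|\alpha-\beta\|^2+\frac{\|\alpha\|^2}{t-1}-\frac{\|\beta\|^2}t,\qquad t>1.$$

This gives

$$\|\alpha_k-\beta_{k-1}\|^2-\|\alpha_{k+1}-\beta_k\|^2=\frac{\|\alpha_{k+1}\|^2-\|\alpha_k\|^2}{t_k-1}-\frac{\|\beta_k\|^2-\|\beta_{k-1}\|^2}{t_k}.$$

Sum over $0\le k<N$. Since $\alpha_N=0$, $t_N=1$ and $\alpha_0-\beta_{-1}=2R(w^N)$, we obtain

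$$4\|R(w^N)\|^2=\frac{\|\beta_{-1}\|^2}{t_0}+\sum_{k=0}^{N-1}\big(q_k\|\beta_k\|^2-s_k\|\alpha_k\|^2\big).$$

Finally, $q_k>0$, and (3) and nonexpansiveness give $\|\beta_k\|\le\|\alpha_k\|+2\|e_{k+1}\|$ for $k\ge0$. □

**Proof of Theorem 3.2.** Write $g=\|R(w^N)\|$. Since $\|Tw^N-w^*\|\le\|w^N-w^*\|$,

$$\|Tw^N-w^0\|^2-\|\alpha_0\|^2\le2\langle Tw^N-w^N,\ w^*-w^0\rangle\le4Dg.$$

In (6) we may therefore replace the first term by $4Dg/t_0$, provided that we replace $s_0$ by $\bar s_0:=s_0-1/t_0=1/(t_0(t_0-1))$. Put $\bar s_k:=s_k$ for $k\ge1$.

For $k\ge1$, the schedule gives

$$\frac1{q_k}-\frac1{\bar s_k}=\frac{t_k(t_k-\mu)-(t_k-1)(t_k+\mu-1)}\mu=\frac{1-\mu}\mu(2t_k-1).$$

For $k=0$, it gives

$$\frac1{q_0}-\frac1{\bar s_0}=\frac{1-\mu}\mu t_0^2\ge\frac{1-\mu}\mu(2t_0-1).$$

In particular $\bar s_k>q_k$ for all $k$. Whenever $s>q>0$,

$$\max_{r\in\mathbb R}\big\{q(r+\varepsilon)^2-sr^2\big\}=\frac{\varepsilon^2}{1/q-1/s},\tag{12}$$

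and the maximum is attained where $q(r+\varepsilon)=sr$. Applying (12) to each summand yields

$$g^2\le\frac D{t_0}g+\frac\mu{1-\mu}\sum_{k=0}^{N-1}\frac{\|e_{k+1}\|^2}{2t_k-1}.$$

For $a,b\ge0$, the inequality $g^2\le ag+b$ implies $g\le a+\sqrt b$. This proves (7). Bound (8) follows from $\sum_{i=1}^N\mu/(1+2\mu i)\le\frac12\log(1+2\mu N)$. □

### A.3 Proofs for Subsection 4.1

**Proof of Lemma 4.1.** As in the duality approach to Lipschitz extension (Ball, 1992), we first reduce to one weighted inequality. For weights $\lambda_{ij}$ and vectors $\xi_0,\dots,\xi_N$, write

$$\mathcal E(\xi):=\sum_{0\le i<j\le N}\lambda_{ij}\|\xi_i-\xi_j\|^2.$$

The set

$$\Big\{\big(\|v_i-v_j\|^2-\|x_i-x_j\|^2+\sigma_{ij}\big)_{i<j}\ :\ v_k\in C_k\ (k<N),\ \sigma_{ij}\ge0\Big\}$$

is closed and convex. If the lemma fails, this set misses the origin. Strict separation then gives weights $\lambda_{ij}\ge0$ with $\min_v\mathcal E(v)>\mathcal E(x)$. By compactness we may take all the weights positive. It therefore suffices, given positive weights, to find $v_k\in C_k$ with $\mathcal E(v)\le\mathcal E(x)$.

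We use the star–mesh identity for electrical networks. For $\lambda_i>0$ with sum $d$, it states that

$$\sum_i\lambda_i\|\zeta-\xi_i\|^2=d\,\Big\|\zeta-\sum_i\frac{\lambda_i}d\xi_i\Big\|^2+\sum_{i<j}\frac{\lambda_i\lambda_j}d\|\xi_i-\xi_j\|^2.$$

Apply it to the terms of $\mathcal E$ containing $\xi_{N-1}$. Apart from one square, what remains is a form of the same type in the other variables, again with positive weights. Repeat with $\xi_{N-2},\dots,\xi_0$. We obtain, for all $\xi$,

$$\mathcal E(\xi)=\sum_{k=0}^{N-1}d_k\Big\|\xi_k-\sum_{i<k}\pi_{ki}\xi_i-\pi_{kN}\xi_N\Big\|^2,\tag{13}$$

where all $d_k$ and $\pi_{ki}$ are positive and $\sum_{i<k}\pi_{ki}+\pi_{kN}=1$.

Since $x_k-\sum_{i<k}\pi_{ki}x_i\in V_k$, the $k$th norm in (13) at $\xi=x$ is at least $\pi_{kN}\operatorname{dist}(x_N,V_k)$. Now define, for $k=0,\dots,N-1$ in turn,

$$v_k:=\sum_{i<k}\pi_{ki}v_i+\pi_{kN}\Pi_{C_k}(v_N).$$

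The sets are nested and convex, so $v_k\in C_k$. The $k$th norm in (13) at $\xi=v$ equals $\pi_{kN}\operatorname{dist}(v_N,C_k)$. By (9), $\mathcal E(v)\le\mathcal E(x)$. □

**Proof of Lemma 4.2.** Let $z_k$ and $z'_k$ be the coordinates of $z$ and $\Phi_\varepsilon(z)$. Then $z_k^2=r_{k-1}^2-r_k^2$ and $z_{N+1}=r_N=r_{N+1}=0$.

We first show that it is enough to consider points with

$$z_k\ge0\quad\text{for all }k,\qquad r_0\le D-\varepsilon.\tag{14}$$

Replacing each $z_k$ by $|z_k|$ preserves $\Phi_\varepsilon(z)$ and does not increase the displacement. Replacing each $r_k$ by $\min\{r_k,D-\varepsilon\}$ also preserves $\Phi_\varepsilon(z)$. It changes $z_k$ only if $r_{k-1}>D-\varepsilon$, in which case $z'_k=0$ and $z_k$ does not increase. This justifies (14). Under (14), we have $b_k=r_{k-1}+\varepsilon$ for $1\le k\le N$.

For $u>0$, define the nonnegative, nonincreasing functions

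$$\phi(u):=1-\sqrt{(1-\varepsilon/u)_+},\qquad\psi(u):=\sqrt{1+\varepsilon/u}-1.$$

We claim that, for $1\le k\le N+1$,

$$(z'_k-z_k)^2\ge\int_{b_k}^{b_{k-1}}2u\,\phi(u)\,du-\int_{r_k}^{r_{k-1}}2u\,\psi(u)\,du.\tag{15}$$

If $r_{k-1}=0$, then $z_k=0$ and (15) follows from $\phi\le1$. Otherwise, $Q:=\phi(b_k)$ lies in $(0,1)$ and satisfies $Q/(1-Q)=\psi(r_{k-1})$. Expanding $((1-Q)z'_k-z_k)^2\ge0$ gives

$$(z'_k-z_k)^2\ge Q(z'_k)^2-\frac Q{1-Q}z_k^2=\phi(b_k)(b_{k-1}^2-b_k^2)-\psi(r_{k-1})(r_{k-1}^2-r_k^2).$$

Monotonicity of $\phi$ and $\psi$ now gives (15).

Summing (15) and using $r_0\le D-\varepsilon$, we obtain

$$\|\Phi_\varepsilon(z)-z\|^2\ge\int_0^D2u\,\phi(u)\,du-\int_0^{D-\varepsilon}2u\,\psi(u)\,du=\varepsilon^2+2\int_\varepsilon^D\big(\sqrt u-\sqrt{u-\varepsilon}\big)^2du.$$

The last integrand equals $\varepsilon^2/(\sqrt u+\sqrt{u-\varepsilon})^2$, which is at least $\varepsilon^2/(4u)$. □

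**Proof of Theorem 4.3.** Fix a continuous method and $\eta\in(0,2\delta)$. Put $\varepsilon:=2\delta-\eta$.

*Step 1: the basis.* Suppose that $u_1,\dots,u_k$ have been chosen, where $0\le k\le N$. Let $X_k$ be the set of points $w^k$ that the method produces from answers $y^i\in V_{i+1}\cap B_D$, $i<k$. By continuity, $X_k$ is compact, so it has a finite $\eta$-net $F_k$. Choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $F_0\cup\dots\cup F_k$.

Write $V:=V_{N+1}$ and $P:=P_{N+1}$. The projection $P-P_k$ vanishes on $F_k$, so

$$\|Pw-P_kw\|\le\eta\qquad\text{for all }w\in X_k,\quad0\le k\le N.\tag{16}$$

Under the span condition, $X_k\subseteq V_k$ for any orthonormal $u_1,\dots,u_{N+1}$. In that case (16) holds in dimension $N+1$.

*Step 2: consistent answers.* Define nested compact convex sets

$$C_k:=\{v\in V\cap B_D:\|v-P_{k+1}v\|\le\varepsilon\},\qquad0\le k<N,$$

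and let $K:=C_0\times\dots\times C_{N-1}$. For $v\in K$, give the method the answers $y^k=P_{k+1}v_k$. Its iterates $w^k(v)$ lie in $X_k$ and depend continuously on $v$. Put $x_k(v):=P_kw^k(v)$.

Let $\Gamma(v)$ be the set of $\hat v\in K$ such that, with $\hat v_N:=\Phi_\varepsilon(x_N(v))$,

$$\|\hat v_i-\hat v_j\|\le\|x_i(v)-x_j(v)\|,\qquad0\le i,j\le N.\tag{17}$$

The correspondence $\Gamma$ has convex values and closed graph.

To see that $\Gamma(v)$ is nonempty, put $z=x_N(v)$. The component of $\Phi_\varepsilon(z)$ orthogonal to $V_{k+1}$ has norm $b_{k+1}\le r_k+\varepsilon$. Shrinking this component to norm $\min\{b_{k+1},\varepsilon\}$ gives a point of $C_k$. Hence

$$\operatorname{dist}(\Phi_\varepsilon(z),C_k)\le r_k=\operatorname{dist}(z,V_k),$$

and Lemma 4.1 applies.

Kakutani's theorem now gives $v\in\Gamma(v)$. Fix this $v$, omit it from the notation, and put $v_N:=\Phi_\varepsilon(x_N)$.

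*Step 3: the operator.* By (17), the assignment $x_k\mapsto v_k$, $0\le k\le N$, is well defined and nonexpansive. Extend it to $V$ by Kirszbraun's theorem, and compose with the projection onto $V\cap B_D$. This gives a nonexpansive map $T_0:V\to V\cap B_D$ with $T_0x_k=v_k$.

The map $T:=T_0P$ is nonexpansive on $\mathcal H$ and satisfies (4). By Brouwer's theorem it has a fixed point in $V\cap B_D$. The corresponding operator $A$ therefore satisfies Assumption 1.

For $k<N$, (16) gives

$$\|Tw^k-y^k\|\le\|T_0Pw^k-T_0x_k\|+\|v_k-P_{k+1}v_k\|\le\eta+\varepsilon=2\delta.$$

By (3), the answers are admissible for $A$, and $w^0,\dots,w^N$ is a run of the method on this operator.

*Step 4: the residual.* Since $Tw^N\in V$ and $I-T_0$ is $2$-Lipschitz,

$$2\|R(w^N)\|\ge\|Pw^N-T_0Pw^N\|\ge\|x_N-\Phi_\varepsilon(x_N)\|-2\eta\ge m_N(2\delta-\eta)-2\eta.$$

Each $b_k$ lies in $[0,D]$ and is $1$-Lipschitz in $\varepsilon$. Hence $\Phi_\varepsilon(z)$ is continuous in $\varepsilon$ uniformly in $z$, and $m_N$ is continuous. Letting $\eta\downarrow0$ and applying Lemma 4.2 proves (11). □

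### A.4 Proof for Subsection 4.2

**Proof of Theorem 4.4.** By Theorem 4.3, only the upper bound remains. Let $\varepsilon=2\delta$ and $r_{-1}:=D-\varepsilon>0$. By the reduction (14), $m_N(\varepsilon)^2$ is the minimum of

$$G(r):=\sum_{k=1}^{N+1}(z'_k-z_k)^2=D^2+r_0^2-2\sum_{k=1}^Nz_kz'_k$$

over $r_{-1}\ge r_0\ge\dots\ge r_N=0$. Here $z_k=\sqrt{r_{k-1}^2-r_k^2}$ and $z'_k=\sqrt{b_{k-1}^2-b_k^2}$, with $b_k=r_{k-1}+\varepsilon$ for $0\le k\le N$.

Fix a minimizer. We claim that all the inequalities between the $r_k$ are strict. Otherwise, one of the following holds for some $0\le k<N$.

- *$r_{k-1}=r_k>r_{k+1}$.* Lower $r_k$ by a small $h>0$. Then $z_{k+1}z'_{k+1}$ increases from zero to order $\sqrt h$. Every other product decreases by at most $\mathcal O(h)$, and $r_0$ does not increase.
- *$r_{k-1}>r_k=0$.* Raise $r_k$ to a small $h>0$. Then $z_{k+1}z'_{k+1}$ increases from zero to order $h$. The other products and $r_0^2$ change by $\mathcal O(h^2)$.

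In both cases $G$ decreases, a contradiction. Thus $z_k,z'_k>0$ for $1\le k\le N$, and the gradient of $G$ vanishes.

Set $Q_0:=0$ and $Q_k:=1-z_k/z'_k$ for $1\le k\le N+1$, so that $Q_{N+1}=1$. For $0\le k\le N$, set $S_k:=Q_k/(1-Q_k)$. The derivatives of $(z'_k-z_k)^2$ with respect to $(z'_k)^2$ and $z_k^2$ are $Q_k$ and $-S_k$, respectively. The equation $\partial G/\partial r_k=0$ therefore reads

$$(Q_{k+2}-Q_{k+1})(r_k+\varepsilon)=(S_{k+1}-S_k)\,r_k,\qquad0\le k<N.\tag{18}$$

The function $Q\mapsto Q/(1-Q)$ is strictly increasing on $(-\infty,1)$. By (18), all increments $Q_{k+1}-Q_k$ have the same sign. They sum to one, so they are positive.

Hence $t_k:=1/Q_{k+1}$ is a valid schedule, and it is the one in the statement. For this schedule, $q_k=Q_{k+2}-Q_{k+1}$ and $s_k=S_{k+1}-S_k$. Equation (18) shows that $s_k>q_k$ and that $r_k$ attains the maximum in (12). For every operator satisfying (4), Lemma 3.1 and summation by parts give

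$$4\|R(w^N)\|^2\le Q_1D^2+\sum_{k=0}^{N-1}\big(q_kb_{k+1}^2-s_kr_k^2\big)=\sum_{k=1}^{N+1}Q_k(z'_k)^2-\sum_{k=1}^NS_kz_k^2.$$

For $k\le N$ we have $Q_k(z'_k)^2-S_kz_k^2=(z'_k-z_k)^2$. The right-hand side is therefore $G(r)=m_N(2\delta)^2$. □

### A.5 Proof for Subsection 4.3

**Proof of Proposition 4.5.** Put $\kappa:=\delta/D$, $M:=2D/\kappa$ and $E_1:=\{0\}$. In stage $i=1,\dots,n$, query a smallest $\delta$-net of $E_i\cap B_M$, and let $E_{i+1}$ be the span of $E_i$ and the answers. Output a queried point minimizing $\|w^k-\widetilde w^{k+1}\|$. The number of queries is bounded in terms of $n$ and $D/\delta$.

Let $T':=(1-\kappa)T$, let $x_i$ be the fixed point of the contraction $\Pi_{E_i}T'$, and put $g_i:=T'x_i-x_i$. Then $g_i\perp E_i$. From $\|T0\|\le2D$ we obtain $\|x_i\|\le M$ and $\|g_i\|\le\|T'x_i\|\le M$. Comparing $x_i$ with a nearest net point gives $\operatorname{dist}(g_i,E_{i+1})\le3\delta$.

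Suppose that $\|g_i\|>4\delta$ for every $i\le n$. For $j\le i$ we have $\langle g_i,x_j\rangle=0$. For $i<j$, nonexpansiveness of $T'$ and $g_j\perp E_{i+1}$ give

$$2\langle g_i,x_j\rangle=-2\langle g_i-g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2\ge\|\Pi_{E_{i+1}}g_i\|^2\ge7\delta^2.$$

We now use Hilbert's inequality, as in the study of triangular truncation by Kwapień & Pełczyński (1970). It states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has spectral norm at most $\pi$ (Hardy et al., 1952). Applying it coordinatewise yields

$$\frac72\delta^2n(\log n-1)\le\sum_{i\ne j}\frac{\langle g_i,x_j\rangle}{j-i}\le\pi nM^2.$$

This fails once $n$ is large enough in terms of $D/\delta$. For such $n$, some $i$ has $\|g_i\|\le4\delta$, and

$$\|Tx_i-w^*\|\le\|x_i-w^*\|\le4\delta+(1-\kappa)\|Tx_i-w^*\|+\kappa D.$$

It follows that $\kappa\|Tx_i\|\le6\delta$, and hence $\|R(x_i)\|\le\frac12(\|g_i\|+\kappa\|Tx_i\|)\le5\delta$. A nearest net point has residual at most $6\delta$. Every observed residual is accurate to within $\delta$, so the output has residual at most $8\delta$. □

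### A.6 Proofs for Section 5

**Proof of Corollary 5.1.** The lower bounds follow from Proposition 2.2 and Theorem 4.3, since $1+\frac12\log\frac D{2\delta}\ge\frac12\log\frac D\delta$.

For the upper bounds, take $\mu=\min\{1/2,\ D/(\delta N)\}$ in (8). This gives

$$W_N\le\max\Big\{\frac{2D}N,\ \delta\Big\}+\delta\sqrt{\frac{\log(1+2D/\delta)}{2(1-\mu)}},$$

which has the stated order. Since a method may ignore an evaluation, $W_N$ is nonincreasing. As $N\to\infty$ we have $\mu\to0$, and the formula for the limit follows.

If $W_N=\mathcal O(1/N)$, then $\delta=\mathcal O(1/N)$, so $\log(D/\delta)\ge\log N-\mathcal O(1)$. The lower bound then forces $\delta\sqrt{\log N}=\mathcal O(1/N)$. The converse is (8) with $\mu=1/2$. □

**Proof of Corollary 5.2.** All $N$ tolerances are at least $cN^{-p}$. Theorem 4.3 with $\delta=cN^{-p}$ gives the lower bound for $p\le1$, and Proposition 2.2 gives it for $p>1$.

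For the upper bounds, stay at $w^0$ during the first $N-n$ evaluations, and run (5) on the last $n$. Their errors are at most $c(N-n)^{-p}$, so (8) applies with this tolerance and horizon $n$. Write $L=\log N$.

For $p\le1$, take $n=\lceil NL^{-1/8}\rceil$ and $\mu=N^{p-1}L^{-1/8}$. Then $n=o(N)$, $\mu\to0$ and $\mu n\sim N^pL^{-1/4}$. The first term of (8) is $\mathcal O(N^{-p}L^{1/4})$, and the second is $(1+o(1))\,cN^{-p}\sqrt{pL/2}$.

For $p>1$, take $n=N-\lceil N/L\rceil$ and $\mu=1-1/L$. The first term is $(D+o(1))/N$, and the second is $\mathcal O(N^{-p}L^{p+1})=o(1/N)$. □
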